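# When can uninsurable income be fully insured?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mechanisms for privately observed i.i.d. income that provide full insurance within each period, so that a report affects only future consumption. Income has finite or interval support. If utility is bounded below, or if the support is an interval, every such incentive-compatible mechanism keeps promised utility above an explicit floor that does not depend on the discount factor $\beta$. In an overlapping-generations society that treats cohorts alike, full insurance with promises bounded below can be financed period by period, for $\beta$ near one, if and only if this floor is below the utility of mean income. When the floor is strictly higher, full insurance must sometimes break down in any budget-feasible mechanism that never promises less than autarky. Under a mild condition on survival rates, the least lifetime probability of a breakdown is $\exp\{-(I+o(1))/(1-\beta)\}$, and we determine $I$.

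## 1 Introduction

An insurer who cannot observe income must reward those who admit to having it. In the efficient contracts of Green (1987) and Thomas and Worrall (1990), the reward comes partly through current consumption and partly through promised utility, and promises sink over time. Bloedel, Krishna and Leukhina (2025) extend this immiseration result to persistent income.

Marcet and Marimon (1992) put the whole reward into the future. Ogaku (2026) brings their mechanism to an exchange economy with overlapping generations. The aim is to combine three properties: full insurance within each period, bounded promises, and a nonnegative budget balance at every date. That paper analyzes one rule, and treats the budget by a second-order approximation.

This paper asks when *any* mechanism has the three properties, and how close one can come when none does. The answer depends on one number,
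$$w_*=\inf_c\,\{u(c)+\text{expected information rent at consumption }c\}.$$
A fully insured individual is hard to punish. Lowering consumption raises the value of concealed income, and hence the rent needed to elicit it. If income has mean $\mu$ and is supported on an interval with lowest point $\underline e$, then $w_*=\inf_c\{u(c)+(\mu-\underline e)u'(c)\}$.

There are three main results.

(i) If utility is bounded below or income has interval support, full insurance alone forces every promise to be at least $w_*$. The second case allows utility that is unbounded in both directions, and needs no participation constraint.

(ii) When cohorts are treated alike, the three properties are compatible for patient individuals exactly when $w_*<u(\mu)$. Otherwise they are incompatible at every discount factor. The budget is treated without approximation.

(iii) If $w_*>u(\mu)$, consider the budget-feasible mechanisms that never promise less than autarky. We find the exact exponential rate at which their least probability of interrupting full insurance vanishes as $\beta\to1$, provided the death rate is not itself exponentially small.

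The condition in (ii) is demanding. With interval support and constant relative risk aversion two, the lowest income must exceed three quarters of the mean. The condition fails in the calibration of Ogaku (2026).

Atkeson and Lucas (1995) and Phelan (1995) obtain lower bounds on promises from a minimum entitlement or from the freedom to leave. Pogach (2009) obtains an endogenous bound in a model with costly auditing and enforcement. Phelan (2006) and Farhi and Werning (2007) avoid immiseration by changing the social objective. The floor found here comes from incentive compatibility and full insurance, whatever the objective.

Several tools are borrowed. Deriving a discount-free bound from the worst continuation value is the idea behind the scores of Fudenberg and Levine (1994). That argument presupposes bounded values, and the main step in (i) is to prove that promises are bounded below. Our constructions are self-generating in the sense of Abreu, Pearce and Stacchetti (1990). Athey and Bagwell (2001) use such constructions to support undistorted allocations through continuation values. The rate in (iii) adapts the local adjustment coefficient of Asmussen and Nielsen (1995), optimized over a control as in Gaier, Grandits and Schachermayer (2003).

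Section 2 describes the model and Section 3 states the main results. Section 4 gives examples, Section 5 treats partial insurance, and Section 6 concludes. Proofs are in the appendices.

## 2 Model

### 2.1 Environment

There is a continuum of individuals. Each survives a period with probability $\alpha\in(0,1)$, independently of income, and has time-preference factor $r\in(0,1)$. Newborns replace the dead. Put
$$\beta=\alpha r,\qquad \varepsilon=(1-\beta)/\beta .$$

Utility satisfies $u'>0$ and $u''<0$ on $(0,\infty)$, and $S=\sup u\le\infty$. If $u(0+)>-\infty$, the consumption set is $D=[0,\infty)$ and $u(0)=u(0+)$. Otherwise $D=(0,\infty)$.

Income is i.i.d., privately observed and not storable. Its support $E\subset D$ is either a finite set $\{e^1<\dots<e^M\}$ with $M\ge2$, or a nondegenerate compact interval. Write $\underline e=\min E$, $\bar e=\max E$, $\mu=\mathbb E[e]$ and $d=\mu-\underline e>0$. The value of autarky is $w_A=\mathbb E[u(e)]$, and $u(0+)<w_A<u(\mu)$. The setting of Ogaku (2026) has finite $E$ and $u:\mathbb R_+\to\mathbb R$ bounded above.

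### 2.2 Private information and full insurance

After a history $h$ of reports and a current report $e$, the planner pays a transfer $\tau(h,e)$. Truthful consumption is $c(h,e)=e+\tau(h,e)\in D$. Transfers are Borel functions, and truthful consumption satisfies $\mathbb E[\sum_t\beta^t|u(c_t)|]<\infty$ after every history. The *promise* $w(h)$ is expected discounted utility from $h$ onward, multiplied by $1-\beta$. Thus
$$w(h)=\mathbb E\big[(1-\beta)u(c(h,e))+\beta w(h,e)\big].\tag{1}$$
The promise at age $t$ is denoted $w_t$.

**Definition 1 (Mechanism).** A *mechanism* is a system of such transfers that is sequentially incentive compatible:
$$(1-\beta)u(c(h,e))+\beta w(h,e)\ge(1-\beta)u(e+\tau(h,\tilde e))+\beta w(h,\tilde e)\tag{2}$$
for all $h$ and all $e,\tilde e\in E$ with $e+\tau(h,\tilde e)\in D$.

**Definition 2 (Full insurance).** A mechanism is *fully insuring at $h$* if $c(h,e)$ does not depend on $e$. It is *fully insuring* if this holds at every $h$.

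**Remark 1.** The mechanisms constructed for our theorems are recursive, with bounded states, transfers and truthful utilities. Iterating (1) then shows that the state equals the promise. Iterating (2) shows that no reporting strategy does better than truth-telling.

### 2.3 Information rents

Define the rent of income $e$ at consumption $c$ by
$$R(c,e^k)=\sum_{i<k}\big[u(c+e^{i+1}-e^i)-u(c)\big]\quad\text{or}\quad R(c,e)=u'(c)(e-\underline e),$$
according as $E$ is finite or an interval. Let $C$ be the set of $c\in D$ at which rents are finite. It equals $D$, except that $0$ is removed when $E$ is an interval and $u'(0+)=\infty$. Put
$$G(c)=u(c)+\mathbb E[R(c,e)],\qquad w_*=\inf_{c\in C}G(c),\qquad Z(c,e)=G(c)-R(c,e).$$

Concavity gives the following facts.

- For $e>\tilde e$, the difference $R(c,e)-R(c,\tilde e)$ is positive and at most $u'(c)(e-\tilde e)$. It is continuous and nonincreasing in $c$.
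- $Z(c,\cdot)$ is decreasing, with mean $u(c)$ and maximum $Z(c,\underline e)=G(c)$.
- $Z(c,\bar e)$ is continuous and strictly increasing in $c$, and tends to $S$ as $c\to\infty$. (If $S<\infty$, then $u'(c)\to0$.)

Given a promise $w$ and a consumption level $c\in C$, consider the continuation promise
$$\hat w(e)=w-\varepsilon\,[Z(c,e)-w].\tag{3}$$
It is the least risky way to support full insurance at $c$.

**Lemma 1.** *(i) Consumption $c\in C$ and continuation promise (3) satisfy (1) and (2).*

*(ii) Let a mechanism be fully insuring at $h$, with consumption $c$ and promise $w$. Then $c\in C$, and $w(h,e)-\hat w(e)$ is nondecreasing in $e$ with mean zero. Hence $w(h,\underline e)\le\hat w(\underline e)$, and $\mathbb E[\Phi(w(h,e))]\ge\mathbb E[\Phi(\hat w(e))]$ for every convex $\Phi:\mathbb R\to\mathbb R$. If $E$ is an interval and $c>0$, then $w(h,\cdot)=\hat w$.*

*Proof: see Appendix A.*

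## 3 The limits of full insurance

### 3.1 Individual level: a floor under promised utilities

**Theorem 1.** *(i) Let a mechanism be fully insuring. Suppose that*

*(a) its promises are bounded below, as they must be if $u(0+)>-\infty$, or*

*(b) $E$ is an interval.*

*Then $w(h)\ge w_*$ after every history.*

*(ii) If $c_0\in C$ and $G(c_0)+\varepsilon R(c_0,\bar e)<S$, then every $w\in[G(c_0),S)$ is the initial promise of a fully insuring mechanism with bounded promises. In particular, each $w\in(w_*,S)$ can be delivered in this way for all $\beta$ near one, and for all $\beta$ if $S=\infty$.*

*Proof: see Appendix A.*

Case (a) rests on one inequality. If $w_*$ is finite and there is full insurance at $h$, Lemma 1 gives
$$w_*-w(h,\underline e)\ge\beta^{-1}\big(w_*-w(h)\big).\tag{4}$$
Any shortfall from $w_*$ therefore explodes along a run of lowest incomes. When utility is unbounded below, this is not yet a contradiction, because long runs are improbable. Case (b) shows that the planner still cannot carry out such threats.

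**Remark 2.** The alternative "(a) or (b)" cannot be dropped. Let $E$ be finite, $u(0+)=-\infty$, $S=0$ and $\beta\ge1-1/M$. Use (3) with $u(c)=w<0$. Then
$$\hat w(e)\le w+\varepsilon R(c,\bar e)<w-\varepsilon(M-1)w\le0.$$
The state is a negative martingale equal to $u(c_t)$, so it equals the promise. Thus every $w<0$ is delivered. Yet if $E$ has equal spacing $\Delta\le d$, then $G(c)=u(c)+(d/\Delta)[u(c+\Delta)-u(c)]\ge u(\Delta)$, so $w_*$ is finite.

**Remark 3.** The uncapped rule of Ogaku (2026) is fully insuring and sets $u(c_t)=w_t$. No rule with these two properties has promises bounded below. By Lemma 1, each report in an initial run of lowest incomes reduces the promise by at least $\varepsilon\mathbb E[R(c_0,e)]>0$, where $c_0$ is initial consumption. The bound established in the proof of Theorem 2 of that paper is an upper bound. None of its theorems is used here.

### 3.2 Planner's budget and sustainability

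As in Ogaku (2026), everyone is newborn at date zero and all cohorts receive the same mechanism. Let $\bar c_n$ be expected consumption at age $n$. The budget balance at date $t$ is
$$g_t=\mu-\alpha^t\bar c_t-(1-\alpha)\sum_{n<t}\alpha^n\bar c_n .$$
A mechanism is *sustainable* if $g_t\ge0$ for every $t\ge0$.

**Lemma 2.** *A sustainable mechanism has $w_0\le u(\mu)$. The inequality is strict if it is fully insuring.*

*Proof: see Appendix B.*

**Theorem 2.** *(i) If $w_*\ge u(\mu)$, then for no $\alpha$ and $r$ is there a sustainable, fully insuring mechanism with promises bounded below. The restriction on promises is redundant if $u(0+)>-\infty$ or $E$ is an interval.*

*(ii) If $w_*<u(\mu)$, then for each $\eta>0$ there is $\beta_0<1$ with the following property. Whenever $\alpha r\ge\beta_0$, some sustainable, fully insuring mechanism keeps all promises in $[u(\mu)-\eta,\,u(\mu)]$.*

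*Proof: see Appendix B.*

For small $\eta$, the mechanism in (ii) beats autarky after every history. It has one state variable. For a small $\delta>0$, it starts at the target $a=u(\mu)-3\delta$, updates promises by (3), and assigns consumption
$$c(w)=\begin{cases}c_L,& w<a-\delta,\\ u^{-1}(2w-a),&|w-a|\le\delta,\\ c_H,& w>a+\delta,\end{cases}\tag{5}$$
where $G(c_L)<a-2\delta$ and $Z(c_H,\bar e)>a+2\delta$. The middle line pulls promises toward $a$. The outer lines push them inward whatever is reported. A suitable $c_H$ always exists, so the only obstacle is the existence of $c_L$.

### 3.3 The probability of a breakdown

Suppose now that $w_*>u(\mu)$. Call a mechanism *voluntary* if $w(h)\ge w_A$ for all $h$. Let $T\le\infty$ be the first age at which the mechanism is not fully insuring at the individual's history. The probability of living to see this breakdown is $\mathbb E[\alpha^T]$. Define
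$$\pi(\alpha,r)=\inf\big\{\mathbb E[\alpha^T]:\ \text{the mechanism is sustainable and voluntary}\big\}.$$
The infimum includes mechanisms with arbitrary history dependence.

For $u(0+)<w<w_*$, put
$$\theta(w)=\sup\Big\{y>0:\ \mathbb E\big[\exp\{y(Z(c,e)-w)\}\big]<1\text{ for some }c\in C\Big\}.\tag{6}$$
If the promise is viewed as an insurer's reserve, $\theta(w)$ is the best Lundberg adjustment coefficient available at $w$.

**Theorem 3.** *Suppose $w_*>u(\mu)$. Let $\beta\to1$ with $(1-\beta)\log(1-\alpha)\to0$, as happens when $\alpha=r$. Then*
$$(1-\beta)\log\pi(\alpha,r)\longrightarrow-I,\qquad I=\int_{w_A}^{u(\mu)}\theta(w)\,dw\in(0,\infty).$$
*The rate is attained by mechanisms whose initial promises tend to $u(\mu)$.*

*Proof: see Appendix C.*

**Remark 4.** If $\underline e=0$, every mechanism is voluntary. In this case $u$ is bounded below and $\tau(h,0)\ge0$. Since a report of zero is always available, (1) and (2) give $w(h)\ge(1-\beta)w_A+\beta w(h,0)$. Taking infima over histories gives $\inf_h w(h)\ge w_A$.

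## 4 Numerical examples

With two income levels, $G(\underline e)=w_A<u(\mu)$. Theorem 2(ii) then always applies, so the obstruction is invisible in two-state models. At the other extreme, if $E$ is an interval containing zero, then $G(c)\ge u(c+\mu)\ge u(\mu)$. Full insurance is then unsustainable for every utility function in our class.

**Corollary 1.** *Let $E$ be an interval and let relative risk aversion be a constant $\gamma>0$. Put $\kappa_\gamma=\gamma^{\gamma/(\gamma-1)}$, with $\kappa_1=\exp(1)$. Then $w_*=u(\kappa_\gamma d)$. A sustainable, fully insuring mechanism exists for some $\alpha,r$ if and only if*
$$\underline e/\mu>1-1/\kappa_\gamma .$$

*Proof.* Here $G'(c)=u'(c)(1-\gamma d/c)$, so $G$ is minimized at $c=\gamma d$. Substitute and apply Theorem 2. ∎

| $\gamma$ | $1/2$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| Threshold for $\underline e/\mu$ | 0.500 | 0.632 | 0.750 | 0.808 |

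Next take the calibration of Ogaku (2026):

- $u(c)=-\tfrac12(c+1)^{-2}$ on $\mathbb R_+$;
- $E=\{0,1,\dots,9\}$, with mean $4.5$;
- $\alpha=r=0.93$.

Then $G(c)=4.5\,u(c+1)-3.5\,u(c)$, and minimization gives
$$w_*=-\tfrac12\big(4.5^{1/3}-3.5^{1/3}\big)^3\approx-0.001168\approx u(19.7).$$
Every fully insuring mechanism is therefore worth more to the individual than a sure consumption of four times mean income. None is sustainable, at this or any other discount factor.

The breakdown can come quickly. The value $\lambda_{CE}=49.608$ reported in that paper corresponds to $w_A\approx-0.03703$. Suppose a sustainable mechanism is fully insuring during the first $n$ periods of a life with zero incomes. By (4), Lemma 2 and Remark 4,
$$\beta^{-n}\le\frac{w_*-w_A}{w_*-u(\mu)}\approx2.33 .$$
Since $\beta^{-6}\approx2.39$, full insurance fails by the sixth period on this path. This is a statement about unlucky histories, which simulated averages need not reveal.

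## 5 Partial insurance

The obstruction does not depend on insurance being exactly full. Let $E$ be an interval and $m\in(0,1]$. A mechanism has *pass-through at most $m$* if $c(h,e)-c(h,\tilde e)\le m(e-\tilde e)$ for all $h$ and all $e>\tilde e$. Define
$$G_m(c)=u(c)+\frac{\mathbb E[u(c+m(e-\underline e))]-u(c)}{m},\qquad w_*(m)=\inf_{c\in D}G_m(c).$$

**Proposition 1.** *Let $E$ be an interval. If $w_*(m)>u(\mu)$, then for no $\alpha,r$ is there a sustainable mechanism with promises bounded below and pass-through at most $m$. If $w_*(m)<u(\mu)$, the conclusion of Theorem 2(ii) holds with pass-through at most $m$ in place of full insurance.*

*Proof: see Appendix D.*

For example, let $u(c)=-1/c$ and let income be uniform on $[1/2,3/2]$. With $z=m/c$ we have $G_m(c)=m^{-2}[(1-m)z-\log(1+z)]$. Hence, for $m<1$,
$$w_*(m)=\frac{m+\log(1-m)}{m^2}.$$
This decreases in $m$ and crosses $u(\mu)=-1$ at $m\approx0.684$. However patient individuals are, a sustainable mechanism with promises bounded below must pass more than 68 percent of some income difference into current consumption after some history.

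## 6 Conclusion

When utility is bounded below or income has interval support, full insurance within each period protects individuals from immiseration by itself. The protection may exceed what society can finance. For patient individuals, the comparison of $w_*$ with $u(\mu)$ decides the matter. If the floor is lower, a one-state mechanism combines full insurance, bounded promises and a nonnegative balance at every date. If it is higher, sustainable voluntary mechanisms must allow breakdowns, and Theorem 3 says how rare they can be.

## Appendix A. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Put $\phi(x)=u(c+x)-u(c)$. Under full insurance at $c$, condition (2) reads
$$w(h,e)-w(h,\tilde e)\ge\varepsilon\phi(e-\tilde e)\quad\text{whenever }c+e-\tilde e\in D.\tag{A.1}$$

(i) Equation (1) holds because $\mathbb E[Z(c,e)]=u(c)$. For (A.1) we need $R(c,e)-R(c,\tilde e)\ge\phi(e-\tilde e)$. For an interval, this is the tangent inequality. For finite $E$ and $e>\tilde e$, it follows from the subadditivity of $\phi$ on $\mathbb R_+$. For finite $E$ and $e<\tilde e$, we have $R(c,e)-R(c,\tilde e)\ge u'(c)(e-\tilde e)\ge\phi(e-\tilde e)$.

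(ii) Let $e>\tilde e$. If $E$ is finite, add the downward constraints (A.1) between adjacent incomes. If $E$ is an interval, add them along a partition of $[\tilde e,e]$ into $n$ equal parts and let $n\to\infty$. In both cases we obtain $c\in C$ and
$$w(h,e)-w(h,\tilde e)\ge\varepsilon[R(c,e)-R(c,\tilde e)]=\hat w(e)-\hat w(\tilde e).$$
If $E$ is an interval and $c>0$, the upward constraints apply for large $n$ and give the reverse inequality.

Thus $\zeta=w(h,\cdot)-\hat w$ is nondecreasing, and is constant in the last case. It has mean zero by (1), so $\zeta(\underline e)\le0$. For convex $\Phi$,
$$\mathbb E[\Phi(\hat w+\zeta)]\ge\mathbb E[\Phi(\hat w)]+\mathbb E[\Phi'_+(\hat w)\zeta].$$
The last term is the covariance of two nondecreasing functions of $e$, so it is nonnegative. ∎

**Proof of Theorem 1(i).** *Case (a).* We may assume $w_*>-\infty$. Let $v=\inf_hw(h)$. By (4), $w_*-v\ge\beta^{-1}(w_*-v)$, so $v\ge w_*$.

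*Case (b).* By case (a), it suffices to show that promises are bounded below when $u(0+)=-\infty$. Consumption is then positive. Write $x=-w(h)$ and $x'=-w(h,e)$. Lemma 1 gives
$$\beta x'=x+(1-\beta)\big[u(c)+u'(c)(\mu-e)\big].\tag{A.2}$$

Let $p=P(e\le\mu-d/2)>0$. Choose $K$ and then $b_0>0$ so that
$$p\Big[\frac{(1-\beta)dK}{8}-1\Big]\ge1,\qquad b_0\le\min\Big\{\frac d4,\frac1{2K}\Big\},\qquad u(b_0)\le0 .$$
Define
$$\ell_b(x)=u(b)+(1-Kb)x,\qquad \Phi(x)=\max\Big\{0,\sup_{0<b\le b_0}\ell_b(x)\Big\}.$$
Each $\ell_b$ has slope in $[1/2,1]$ and a nonpositive intercept, so $0\le\Phi(x)\le x^+$. We claim that
$$\Phi(x)\le\beta\,\mathbb E[\Phi(x')].\tag{A.3}$$

This is clear if $\Phi(x)=0$. Otherwise the supremum is attained at some $b\in(0,b_0]$, because $u(0+)=-\infty$. The first-order condition gives $u'(b)\ge Kx$. Also, $\ell_b(x)>0$ gives $x>-u(b)\ge-u(b_0)\ge0$.

Suppose first that $c\ge b$. By (A.2) and $u(b)\le0$,
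$$\beta\mathbb E[\Phi(x')]\ge\beta\mathbb E[\ell_b(x')]=\beta u(b)+(1-Kb)\big[x+(1-\beta)u(c)\big]\ge\ell_b(x)=\Phi(x).$$

Suppose next that $c<b$. Then $u'(c)\ge Kx$, and concavity gives $u(c)+u'(c)d/4\ge u(b_0)$. On the event $e\le\mu-d/2$, equation (A.2) yields
$$\beta x'\ge x+(1-\beta)\big[u(b_0)+dKx/4\big]\ge(1-\beta)dKx/4 .$$
On that event, therefore,
$$\beta\Phi(x')\ge\beta u(b_0)+\beta x'/2\ge\big[(1-\beta)dK/8-1\big]x.$$
Since $\Phi\ge0$, the choice of $K$ gives $\beta\mathbb E[\Phi(x')]\ge x\ge\Phi(x)$. This proves (A.3).

Now iterate (A.3), counting time from $h$:
$$\Phi(-w(h))\le\beta^n\mathbb E|w_n|\le(1-\beta)\,\mathbb E\sum_{t\ge n}\beta^t|u(c_t)|\longrightarrow0 .$$
Hence $\ell_{b_0}(-w(h))\le0$, so $w(h)\ge2u(b_0)$ for every $h$. ∎

**Proof of Theorem 1(ii).** Choose $\bar w<S$ at least as large as both the desired initial promise and $G(c_0)+\varepsilon R(c_0,\bar e)$. For $w\in[G(c_0),\bar w]$, let $c(w)$ be the least $c\ge c_0$ for which (3) gives $\hat w(\bar e)\le\bar w$. Since $Z(c,\bar e)$ increases continuously to $S$, this function is well defined, nondecreasing and bounded.

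If $c(w)=c_0$, then $\hat w(\underline e)=w+\varepsilon(w-G(c_0))\ge G(c_0)$. Otherwise $\hat w(\bar e)=\bar w$, and
$$\hat w(\underline e)=\bar w-\varepsilon R(c(w),\bar e)\ge\bar w-\varepsilon R(c_0,\bar e)\ge G(c_0).$$
The interval $[G(c_0),\bar w]$ is therefore invariant, and Lemma 1(i) and Remark 1 apply. For the last assertion of the theorem, choose $c_0$ with $G(c_0)\le w$. ∎

## Appendix B. Proofs of Lemma 2 and Theorem 2

**Proof of Lemma 2.** Multiply $\mu-g_t\le\mu$ by $(1-r)r^t$ and sum over $t$. The coefficient of $\bar c_n\ge0$ is
$$(1-r)\beta^n+(1-\alpha)\alpha^nr^{n+1}=(1-\beta)\beta^n.$$
Hence $(1-\beta)\sum_n\beta^n\bar c_n\le\mu$, and Jensen's inequality gives $w_0\le u(\mu)$. Equality requires $c_n=\mu$ almost surely for all $n$, so that $w_1$ is almost surely constant. Under full insurance this is impossible, since Lemma 1 makes $w_1$ strictly increasing in the first income. ∎

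The next lemma is also used for Theorem 3 and Proposition 1.

**Lemma B.1.** *Let the promise start at $a=u(\mu)-3\delta$ and follow $w_{t+1}=w_t-\varepsilon Y(w_t,e_t)$ until it first leaves a set $J\ni a$, at age $\sigma\le\infty$. Suppose that, on $J$,*
$$|Y(w,e)|\le B,\qquad (w-a)\,\mathbb E[Y(w,e)]\ge k(w-a)^2,\tag{B.1}$$
*where $0<2k\varepsilon\le1$. Suppose also that consumption never exceeds $c_{\max}$, and equals $u^{-1}(2w_t-a)$ when $t<\sigma$ and $|w_t-a|\le\delta$. Then for all $n$,*
$$\bar c_n\le u^{-1}(u(\mu)-\delta)+c_{\max}\Big[\frac{\varepsilon B^2}{2k\delta^2}+P(\sigma\le n)\Big].\tag{B.2}$$

*Proof.* Let $v_n=\mathbb E[(w_n-a)^2\mathbf 1_{\sigma>n}]$. Then $v_0=0$, and (B.1) gives $v_{n+1}\le(1-2k\varepsilon)v_n+\varepsilon^2B^2$. Hence $v_n\le\varepsilon B^2/(2k)$.

On the event $\{\sigma>n,\ |w_n-a|\le\delta\}$, current utility is at most $a+2\delta=u(\mu)-\delta$. By Chebyshev's inequality, the bracket in (B.2) bounds the probability of the complementary event. ∎

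**Proof of Theorem 2.** Part (i) follows from Theorem 1(i) and Lemma 2.

For (ii), choose $0<\delta\le\eta/5$ with $a-2\delta>\max\{w_*,u(0+)\}$. Then rule (5) is well defined on $J=[a-2\delta,a+2\delta]$. Put $Y(w,e)=Z(c(w),e)-w$. This function is bounded and does not depend on $\beta$.

In the lower zone of (5), $Y\le G(c_L)-(a-2\delta)<0$. In the upper zone, $Y\ge Z(c_H,\bar e)-(a+2\delta)>0$. In the middle zone, $\mathbb E[Y]=w-a$. Thus (B.1) holds with constants $B$ and $k>0$ independent of $\beta$.

If $\varepsilon B\le\delta$, every step has length at most $\delta$, and steps from the outer zones point inward. So $J$ is invariant and $\sigma=\infty$. By Lemma 1(i) and Remark 1, the rule is a fully insuring mechanism with promises in $J\subset[u(\mu)-\eta,u(\mu)]$. For small $\varepsilon$, (B.2) gives $\bar c_n<\mu$ for all $n$. Hence $g_t>0$ for all $t$, whatever $\alpha$ is. ∎

## Appendix C. Proof of Theorem 3

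Since $\varepsilon/(1-\beta)\to1$, we work with $\varepsilon\log\pi$.

**Step 1: preliminaries.** Let $\Lambda(y,c)=y^{-1}\log\mathbb E[\exp\{yZ(c,e)\}]$. It is nondecreasing in $y>0$ and tends to $u(c)$ as $y\to0$. By (6), $\theta(w)$ is the supremum of those $y$ with $\Lambda(y,c)<w$ for some $c$. So $\theta$ is nondecreasing and positive on $(u(0+),w_*)$.

For each $s\in(0,1)$ there is $p_s>0$ such that
$$P\big(Z(c,e)\ge(1-s)G(c)+s\,u(d/2)\big)\ge p_s\quad\text{for all }c\in C.\tag{C.1}$$
For finite $E$, use the event $e=\underline e$, on which $Z=G(c)\ge w_*>u(d/2)$. For an interval, use the event $e\le\underline e+sd/2$. On it,
$$Z\ge(1-s)G(c)+s\,[u(c)+u'(c)d/2],$$
and the bracket is at least $u(d/2)$.

By (C.1), $\Lambda(y,c)\ge(1-s)w_*+s\,u(d/2)+y^{-1}\log p_s$ for all $c$. Taking $s$ small and then $y$ large shows that $\theta(w)<\infty$ for $w<w_*$. Hence $0<I<\infty$.

For a positive function $f$ with Lipschitz constant $L$, define the decreasing function
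$$\Psi(w)=\exp\Big\{-\frac1\varepsilon\int_{w_A}^wf\Big\}.$$
It satisfies
$$\Big|\log\frac{\Psi(w-\varepsilon z)}{\Psi(w)}-f(w)z\Big|\le\frac{L\varepsilon z^2}{2}.\tag{C.2}$$

**Step 2: a lower bound for every mechanism.** Fix $\delta>0$ with $u(\mu)+3\delta<w_*$, and put $b=u(\mu)+\delta$. On $[w_A,b]$ let
$$f(w)=\delta+\frac1\delta\int_{w+\delta}^{w+2\delta}\theta,$$
and extend $f$ continuously to $\mathbb R$ by constants. Then $f$ is Lipschitz and $f\ge\delta$. The derivative $\Psi'$ is locally Lipschitz, with $\Psi''=(f^2-\varepsilon f')\Psi/\varepsilon^2$ almost everywhere. So $\Psi$ is convex for small $\varepsilon$.

Take $w\in[w_A,b]$ and $c\in C$, and write $Y=Z(c,e)-w$. Since $f(w)>\theta(w+\delta)$, we have $\Lambda(f(w),c)\ge w+\delta$. Therefore
$$\mathbb E[\exp\{f(w)Y\}]\ge1+\delta^2.\tag{C.3}$$
We claim that for small $\varepsilon$, uniformly in such $w$ and $c$,
$$\mathbb E[\Psi(w-\varepsilon Y)]/\Psi(w)\ge1+\delta^2/2.\tag{C.4}$$
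Choose $B$ with $\exp(-\delta B)\le\delta^2/4$ and $p_{1/2}\exp(\delta B)\ge1+\delta^2$. Put $B'=2B+b-u(d/2)>B$. There are two cases.

- If $G(c)-w>B'$, then (C.1) gives $P(Y\ge B)\ge p_{1/2}$. By monotonicity of $\Psi$ and (C.2), the ratio in (C.4) is at least $(1+\delta^2)\exp(-L\varepsilon B^2/2)$.
- If $G(c)-w\le B'$, then $Y\le B'$. The event $Y<-B$ contributes at most $\delta^2/4$ to (C.3). Applying (C.2) on its complement, the ratio is at least $(1+3\delta^2/4)\exp(-L\varepsilon B'^2/2)$.

This proves (C.4).

Now take any sustainable voluntary mechanism. Let $\Phi=(\Psi-\Psi(b))^+$, which is convex and nonincreasing. At each history with full insurance, Lemma 1(ii) and (C.4) give
$$\mathbb E[\Phi(w(h,e))]\ge(1+\delta^2/2)\,\Phi(w(h)).$$
For $w(h)>b$ this holds because the right side is zero.

When $\beta$ is near one, $\alpha(1+\delta^2/2)\ge1$, so $\alpha^{t\wedge T}\Phi(w_{t\wedge T})$ is a submartingale. Also $\Phi(w_t)\le1$, because $w_t\ge w_A$. Letting $t\to\infty$ and using Lemma 2,
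$$\mathbb E[\alpha^T]\ge\Phi(w_0)\ge\Phi(u(\mu))\ge\Psi(u(\mu))\big(1-\exp(-\delta^2/\varepsilon)\big).$$
Hence $\liminf\varepsilon\log\pi\ge-\int_{w_A}^{u(\mu)}f$. Since $f(w)\le\delta+\theta(w+2\delta)$, letting $\delta\to0$ gives $\liminf\varepsilon\log\pi\ge-I$.

**Step 3: a mechanism that approaches the bound.** Fix $\delta\in(0,1)$ with $w_A-3\delta>u(0+)$ and $w_A+6\delta<u(\mu)$. Let $a=u(\mu)-3\delta$ and $J=[w_A+\delta,a+2\delta]$. Start at $a$, and use (3) while the promise is in $J$, with consumption chosen as follows.

- For $w\ge a-\delta$, use the middle and upper lines of (5).
- For $w<a-\delta$, let $v$ be the multiple of $\delta$ in $(w-2\delta,w-\delta]$. Use a level $c_v$ with $\Lambda((1-\delta)\theta(v),c_v)<v$. It exists by the definition of $\theta$.

Only finitely many levels $c_v$ occur, and $u(c_v)<v\le w-\delta$. So $Y(w,e)=Z(c(w),e)-w$ satisfies (B.1) with constants $B$ and $k$ independent of $\beta$.

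If $\varepsilon B\le\delta$, the promise can leave $J$ only by entering $[w_A,w_A+\delta)$. When it does so, at age $\sigma$, pay forever the constant transfer $\tau\in[0,d]$ that solves $\mathbb E[u(e+\tau)]=w_\sigma$. By Lemma 1(i) and Remark 1, this defines a voluntary mechanism. It has $T=\sigma$, and its consumption is bounded independently of $\beta$.

Now define $\Psi$ on $[w_A,u(\mu)]$ using
$$f(w)=\frac{1-\delta}{\delta}\int_{w-3\delta}^{w-2\delta}\theta .$$
This function is Lipschitz, nondecreasing and positive. For $w\in J$ below $a-\delta$ we have $f(w)\le(1-\delta)\theta(v)$, so $\Lambda(f(w),c_v)<w-\delta$. By (C.2), for small $\varepsilon$,
$$\mathbb E[\Psi(\hat w(e))]\le\Psi(w)\exp\{-\delta f(w_A)+L\varepsilon B^2/2\}\le\Psi(w).$$
For $w\ge a-\delta$ we have $\Psi(\hat w(e))\le\Psi(a-2\delta)$. By induction, $\mathbb E[\Psi(w_{n\wedge T})]\le(n+1)\Psi(a-2\delta)$. Markov's inequality then gives
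$$P(T\le n)\le(n+1)q,\qquad q=\exp\Big\{-\frac1\varepsilon\int_{w_A+\delta}^{a-2\delta}f\Big\}.$$
Consequently
$$\mathbb E[\alpha^T]=(1-\alpha)\sum_{n\ge0}\alpha^nP(T\le n)\le\frac q{1-\alpha}.$$

It remains to check the budget. At every date, the population mean of age plus one is at most $1/(1-\alpha)$. Averaging (B.2) over ages gives
$$g_t\ge\mu-u^{-1}(u(\mu)-\delta)-c_{\max}\Big[\frac{\varepsilon B^2}{2k\delta^2}+\frac q{1-\alpha}\Big]\quad\text{for all }t .$$
The bracket tends to zero because $\varepsilon\log(1-\alpha)\to0$. So the mechanism is eventually sustainable, and
$$\limsup\varepsilon\log\pi\le-\int_{w_A+\delta}^{a-2\delta}f\le-(1-\delta)\int_{w_A-2\delta}^{u(\mu)-8\delta}\theta .$$
Letting $\delta\to0$ gives $\limsup\varepsilon\log\pi\le-I$. The initial promise is $u(\mu)-3\delta$, so letting $\delta$ tend to zero sufficiently slowly proves the last assertion of the theorem. ∎

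## Appendix D. Proof of Proposition 1

Suppose pass-through is at most $m$. Fix $h$, and put $c=c(h,\underline e)$ and $W(e)=(1-\beta)u(c(h,e))+\beta w(h,e)$. For $e=\tilde e+s$ with $s>0$, condition (2) and concavity give
$$W(e)-W(\tilde e)\ge(1-\beta)\,s\,u'\big(c(h,\tilde e)+s\big)\ge(1-\beta)\,s\,u'\big(c+m(\tilde e-\underline e)+s\big).$$
Summing along a partition of $[\underline e,e]$ into steps of length $s$ yields
$$W(e)-W(\underline e)\ge(1-\beta)\int_0^{e-\underline e}u'(c+my+s)\,dy .$$
Let $s\to0$ and take expectations. We obtain $w(h)\ge(1-\beta)G_m(c)+\beta w(h,\underline e)$. If promises are bounded below, taking infima gives $\inf_hw(h)\ge w_*(m)$. The first assertion now follows from Lemma 2.

For the second, choose $0<\delta\le\eta/5$ with $a-2\delta>\max\{w_*(m),u(0+)\}$, and choose $c_L$ with $G_m(c_L)<a-2\delta$. In the lower zone of (5), assign consumption $x(e)=c_L+m(e-\underline e)$, and replace $Z$ in (3) by
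$$Z_m(e)=G_m(c_L)-\frac{1-m}{m}\big[u(x(e))-u(c_L)\big].$$
Equation (1) holds because $\mathbb E[Z_m(e)]=\mathbb E[u(x(e))]$. Condition (2) reduces to
$$m\,u\big(x(\tilde e)+e-\tilde e\big)+(1-m)\,u\big(x(\tilde e)\big)\le u\big(x(e)\big),$$
which holds by concavity. Finally, $Z_m$ is bounded and $Z_m\le G_m(c_L)<a-2\delta$. The proof of Theorem 2(ii) therefore applies unchanged. ∎
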